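# Self-Triggered Distributed Model Predictive Control for Lipschitz Agents: A Sharp Disturbance Threshold and Worst-Case Optimal Triggering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies self-triggered distributed model predictive control for asynchronous, disturbed nonlinear agents that are coupled only through their costs. Each agent has a Lipschitz constant $1+L$, a disturbance bound $\eta$, and a terminal set with inward margin $c>\eta$. It also has an $N_0$-step nominal plan that ends at depth $d$ in this set, and enough clearance from the state constraints. First, we show that these data guarantee finite-time convergence to the terminal set if and only if $\eta(1+L)^{N_0}<c+Ld$. The proposed algorithm attains this threshold with the least worst-case settling time. At any fixed fraction below one of the threshold, two optimizations suffice for convergence when $N_0$ is large. Then, for agents described by a sequence of sets with given margins, we prove that the generator minimizes the worst-case number of triggers, even among event-triggered controllers. Finally, near the origin, it is optimal up to constants for every twice differentiable agent whose linearization is stabilizable but not Schur. Three examples illustrate the results.

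## 1 Introduction

Distributed model predictive control (DMPC) lets each member of a multi-agent system (MAS) solve a local optimal control problem (OCP) using predictions received from its neighbors. In self-triggered DMPC, an agent also decides in advance when it will next measure, optimize and transmit. It runs in open loop in between, so the main questions are how large a disturbance it can tolerate and how long it can wait.

For Lipschitz dynamics, most answers build on the constraint tightening of [2]. The authors in [3] enlarge the admissible disturbance by using the one-step controllability set of the terminal region. The authors in [4] and [5] combine self-triggering with an adaptive horizon, and a min–max design for asynchronous agents is given in [6]. In [7], convergence of an event-triggered scheme follows from a shrinking horizon instead of a decreasing cost. The authors in [8] use reachability analysis, and minimize the number of samples when there is no uncertainty. Tube and disturbance-feedback methods [9, 10] limit the growth of the prediction error by applying feedback at every step. More recently, the authors in [11] obtain safe changes of the sampling rate for linear systems. The authors in [12] treat coupled nonlinear subsystems that optimize at every step.

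The closest work is that of Chen and Li [1]. Their main theorems assert recursive feasibility and finite-time convergence to a terminal region for an asynchronous self-triggered DMPC. They leave the conservativeness of the triggering criteria as an open direction.

Several challenges remain. The conditions in [1] are only sufficient, and they provide no explicit bound on the settling time or the number of triggers. The convergence proof needs a cost decrease that the stated hypotheses do not imply, and Section 5 gives a counterexample. For the disturbed Lipschitz setting, we know of no earlier bounds on these quantities that are matched by impossibility results for all controllers.

This paper provides such bounds. Its contributions are as follows.

i) We find the exact disturbance threshold and worst-case settling time for the data $(L,c,d,N_0)$ (Theorems 2 and 4). No differentiability, stabilizable linearization or cost decrease is required. The result covers the hypotheses of [1], except for one boundary case in which no controller can give the guarantee. At a fixed fraction below one of the threshold, two OCPs suffice for long horizons, whereas the generator of [1] may need at least $N_0$.

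ii) For agents described by a corridor of sets with given margins, we give an explicit generator whose worst-case number of triggers is minimal on every window $[0,k]$ (Theorems 1 and 3). In the smooth time-invariant class of [1], its intervals are worst-case optimal up to an additive constant, which vanishes for deadbeat terminal laws (Theorem 4).

iii) For each twice differentiable agent whose linearization is stabilizable but not Schur, we determine up to a constant factor the largest disturbance compatible with a given trigger interval in a sufficiently small neighborhood of the origin. The same generator attains it (Theorem 5).

*Notations:* For time indices, $[k,m]=\{k,\dots,m\}$. We write $s_+=\max\{s,0\}$ and $\|x\|_P=\sqrt{x^TPx}$. The closed ball of radius $s$ about the origin is $\mathcal B(s)$, and $\oplus$ and $\ominus$ are the Minkowski sum and difference. The norm $\|\cdot\|$ is arbitrary up to and including Theorem 2, and Euclidean afterwards.

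## 2 Preliminaries and Problem Statements

### 2.1 System Definition

The agents communicate over an arbitrary directed graph, and $\mathcal N_i$ is the set of neighbors of agent $i$. As in [1], they interact only through their costs. We fix an agent and omit its index. Its dynamics are

$$x(k+1)=f(x(k),u(k))+\omega(k),\qquad \|\omega(k)\|\le\eta, \tag{1}$$

with $\eta>0$ and constraint sets $\mathcal X\subseteq\mathbb R^n$ and $\mathcal U$.

**Assumption 1.** There is $L>0$ such that, with $a=1+L$, we have $\|f(x,u)-f(y,u)\|\le a\|x-y\|$ for all $x,y\in\mathcal X$ and $u\in\mathcal U$.

The open-loop error bound is $\Gamma(l)=\eta(a^l-1)/L$. It satisfies

$$\Gamma(h+l)=a^l\Gamma(h)+\Gamma(l). \tag{2}$$

### 2.2 Problem Formulation

The objective is specified by sets $\mathcal X_k\subseteq\mathcal X$ and $\mathcal U_k\subseteq\mathcal U$. For example, settling in a terminal set by a given time is expressed by taking $\mathcal X_k$ equal to that set from then on.

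**Definition 1.** A *triggered controller* is a deterministic causal rule with trigger instants $0=k^0<k^1<\cdots$. At each trigger it selects a sequence of future inputs, which is applied until the next trigger. It may observe the state at every step to decide whether to trigger. It is *safe* if $x(k)\in\mathcal X_k$ and $u(k)\in\mathcal U_k$ for all $k$ and all admissible disturbances.

This class includes time-triggered, self-triggered and event-triggered MPC. Our algorithm will measure the state only at triggers.

**Assumption 2 (corridor).** There are nonempty sets $\mathcal C_k$, maps $\mu_k:\mathcal C_k\to\mathcal U_k$, and bounded nonnegative sequences of margins $c_k$ and clearances $\delta_k$ such that

$$\mathcal C_k\oplus\mathcal B(\delta_k)\subseteq\mathcal X_k,\qquad f(y,\mu_k(y))+\mathcal B(c_k)\subseteq\mathcal C_{k+1}\quad\text{for all }y\in\mathcal C_k .$$

A corridor need not be robustly invariant. For instance, a nominal trajectory gives singletons $\mathcal C_k$ with $c_k=0$. We define the *allowance*

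$$e_k=\inf_{m\ge k}\Big\{a^{k-m}\delta_m+\sum_{j=k}^{m-1}a^{k-j-1}(c_j-\eta)\Big\}. \tag{3}$$

It is finite, and separating the term $m=k$ gives

$$e_k=\min\{\delta_k,\ (e_{k+1}+c_k-\eta)/a\}. \tag{4}$$

Iteration shows that any sequence with

$$s_k\le\delta_k,\qquad as_k+\eta\le c_k+s_{k+1}\qquad\text{for all }k \tag{5}$$

satisfies $s_k\le e_k$. When $e_k\ge0$, we set $\mathcal E_k=\mathcal C_k\oplus\mathcal B(e_k)\subseteq\mathcal X_k$.

## 3 Self-triggered DMPC Algorithm

This section presents the local OCP, the neighbor information and the generator. Throughout, $e_k\ge0$ for all $k$.

### 3.1 DMPC Optimization Problem

At a trigger instant $k$, the problem $\mathcal P(k,N)$ minimizes the cost of [1],

$$\sum_{l=0}^{N-1}\Big(\|\hat x(l)\|_Q^2+\|\hat u(l)\|_R^2+\sum_{j\in\mathcal N_i}\|\hat x(l)-\hat x_j^{ref}(l)\|_{Q_{ij}}^2\Big)+\|\hat x(N)\|_P^2,$$

subject to $\hat x(0)=x(k)$, $\hat x(l+1)=f(\hat x(l),\hat u(l))$ and

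$$\hat u(l)\in\mathcal U_{k+l},\quad \hat x(l)\in\mathcal X_{k+l}\ominus\mathcal B(\Gamma(l)),\quad l\in[0,N-1], \tag{6}$$

$$\hat x(N)\in\mathcal E_{k+N}\ominus\mathcal B(\Gamma(N)). \tag{7}$$

This is a nominal OCP with no constraint on the cost. The next lemma is the tightening argument of [2].

**Lemma 1.** Suppose a feasible solution of $\mathcal P(k,N)$ is applied for $h\le N$ steps. Then $x(k+l)\in\mathcal X_{k+l}$ for $l\in[0,h]$. If $h=N$, then $x(k+N)\in\mathcal E_{k+N}$. If $h<N$, the remaining inputs are feasible for $\mathcal P(k+h,N-h)$.

*Proof.* Induction gives $\|x(k+l)-\hat x(l)\|\le\Gamma(l)$. At each step, (6) puts both states in $\mathcal X$, so Assumption 1 applies. The first two claims follow from (6) and (7).

Let $\tilde x$ be the prediction from $x(k+h)$ under the remaining inputs. The same induction gives $\|\tilde x(l)-\hat x(h+l)\|\le a^l\Gamma(h)$. By (2),

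$$\tilde x(l)+\mathcal B(\Gamma(l))\subseteq\hat x(h+l)+\mathcal B(\Gamma(h+l)),$$

which proves the last claim. ∎

### 3.2 Asynchronous Information Aggregation

The reference $\hat x^{ref}_j$ is the most recent prediction received from neighbor $j$. It is aligned in time and extended by its last value, and it is zero if nothing has arrived. Because the references enter only the cost, our guarantees hold under arbitrary delays and packet losses.

### 3.3 Self-Triggered Generator

The generator is

$$H(k)=\max\{h\ge1:\ \Gamma(l)\le c_{k+l-1}+e_{k+l}\ \text{ for all }l\in[1,h]\}. \tag{8}$$

By (4), $\Gamma(1)=\eta\le c_k+e_{k+1}$, so $H(k)\ge1$. It is finite because $\Gamma$ is unbounded.

The map $k\mapsto k+H(k)$ is nondecreasing. Indeed, if $k\le k'<j\le k+H(k)$, then $\Gamma(j-k')\le\Gamma(j-k)\le c_{j-1}+e_j$. We define

$$\tau_0=0,\qquad \tau_{t+1}=\tau_t+H(\tau_t).$$

**Algorithm 1.** Initialize the deadline $\bar k=0$. At each trigger instant $k$:

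1. Measure $x(k)$ and form the neighbor references.
2. If $k=\bar k$, the trigger is called *scheduled*. Take $N=H(k)$, or any larger $N$ for which $\mathcal P(k,N)$ is feasible at the measured state. Set $\bar k=k+N$.
3. Compute a feasible solution of $\mathcal P(k,\bar k-k)$, optimal if possible, and send its prediction to the neighbors.
4. Apply its inputs in open loop until $\bar k$. The agent may insert an earlier *voluntary* trigger, for example to react to a neighbor.

## 4 Analysis

We first prove recursive feasibility and stability, and then the matching impossibility results.

### 4.1 Recursive Feasibility

The candidate solution below uses the input assigned to a nearby point of the corridor. This is a discrete form of Krasovskii's extremal aiming [13], applied to the prediction instead of the measured state.

**Lemma 2.** Let Assumptions 1 and 2 hold, with all $e_j\ge0$. If $x(k)\in\mathcal E_k$, then $\mathcal P(k,H(k))$ is feasible.

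*Proof.* For $l\in[0,H(k)]$ we construct $\hat x(l)$ and $y_l\in\mathcal C_{k+l}$ such that

$$\hat x(l)+\mathcal B(\Gamma(l))\subseteq\mathcal E_{k+l},\qquad \|\hat x(l)-y_l\|\le(e_{k+l}-\Gamma(l))_+ . \tag{9}$$

For $l=0$ this is the hypothesis. Suppose (9) holds for some $l<H(k)$. Put $j=k+l$, $\hat u(l)=\mu_j(y_l)$ and $z=f(y_l,\hat u(l))$. Both $\hat x(l)$ and $y_l$ lie in $\mathcal X$, so

$$\begin{aligned}\|\hat x(l+1)-z\|+\Gamma(l+1)&\le a(e_j-\Gamma(l))_++a\Gamma(l)+\eta\\&=\max\{ae_j+\eta,\ \Gamma(l+1)\}\le c_j+e_{j+1}.\end{aligned}$$

The last step uses (4) and (8). Since $z+\mathcal B(c_j)\subseteq\mathcal C_{j+1}$, the inclusion in (9) follows for $l+1$.

Let $y_{l+1}$ be a point of $z+\mathcal B(c_j)$ nearest to $\hat x(l+1)$. Its distance from $\hat x(l+1)$ is

$$(\|\hat x(l+1)-z\|-c_j)_+\le(e_{j+1}-\Gamma(l+1))_+ .$$

This completes the induction, and (9) implies (6) and (7). ∎

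**Theorem 1.** Suppose Assumptions 1 and 2 hold, $e_k\ge0$ for all $k$, and $x(0)\in\mathcal E_0$. Then Algorithm 1 is recursively feasible and safe, for any neighbor references, feasible solutions and voluntary triggers. Its scheduled trigger with index $t$ occurs no earlier than $\tau_t$.

*Proof.* If $x(k)\in\mathcal E_k$ at a scheduled trigger, Lemma 2 gives feasibility. Lemma 1 then gives constraint satisfaction up to the new deadline $\bar k$, feasibility at every voluntary trigger, and $x(\bar k)\in\mathcal E_{\bar k}$. Induction proves the first claim. If $k\ge\tau_t$, monotonicity gives $\bar k\ge k+H(k)\ge\tau_{t+1}$. ∎

**Remark 1.** The existence of such a corridor is also necessary, for every agent. If a safe controller exists, its closed-loop reachable sets form a corridor with $c_k=\eta$ and $\delta_k=e_k=0$. This is the target-tube viewpoint of [14].

### 4.2 Stability

We now build a corridor from the usual ingredients of MPC.

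**Assumption 3.** There are a set $\mathcal T$, a map $\mu:\mathcal T\to\mathcal U$ and $c>0$ such that $f(y,\mu(y))+\mathcal B(c)\subseteq\mathcal T$ for all $y\in\mathcal T$.

**Assumption 4.** There are $N_0\ge1$, $d\ge0$ and a nominal trajectory $\bar x$ from $x(0)$, with inputs in $\mathcal U$, such that

$$\bar x(l)+\mathcal B(\Gamma(l))\subseteq\mathcal X\quad(l<N_0),\qquad \bar x(N_0)+\mathcal B(d)\subseteq\mathcal T .$$

Moreover, $\mathcal T\oplus\mathcal B(\delta)\subseteq\mathcal X$ for some $\delta\ge(\Gamma(N_0)-d)_+$.

With $\min\emptyset=\infty$, define

$$m^\star=\min\{m\ge0:\ a^m(c+Ld-\eta a^{N_0})\ge c-\eta\},\qquad k^\star=N_0+m^\star,$$

where $m$ ranges over the integers. Our condition on the disturbance is

$$\eta\le c\quad\text{and}\quad m^\star<\infty. \tag{10}$$

For $\eta<c$, it is equivalent to $\eta a^{N_0}<c+Ld$. Under (10), we take $\mathcal U_k=\mathcal U$ and the following corridor.

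| time | $\mathcal X_k$ | $\mathcal C_k$ | $c_k$ | $\delta_k$ |
|---|---|---|---|---|
| $k<N_0-1$ | $\mathcal X$ | $\{\bar x(k)\}$ | $0$ | $\Gamma(k)$ |
| $k=N_0-1$ | $\mathcal X$ | $\{\bar x(k)\}$ | $d$ | $\Gamma(k)$ |
| $N_0\le k<k^\star$ | $\mathcal X$ | $\mathcal T$ | $c$ | $\delta$ |
| $k\ge k^\star$ | $\mathcal T$ | $\mathcal T$ | $c$ | $0$ |

**Theorem 2.** Suppose Assumptions 1, 3, 4 and condition (10) hold. Then Algorithm 1 has the following properties.

i) It is recursively feasible, satisfies the constraints, and gives $x(k)\in\mathcal T$ for all $k\ge k^\star$.

ii) The first interval between scheduled triggers is at least $N_0$. Every later one is at least $\lfloor\log_a(1+Lc/\eta)\rfloor$.

iii) Let $\eta a^{N_0}\le\theta(c+Ld)$ with $0<\theta<1$, and put $m_\theta=\lceil\log_a\frac1{1-\theta}\rceil$. Then $k^\star\le N_0+m_\theta$. If also $N_0\ge m_\theta+\log_a\frac{c+Ld}{Lc}$, at most two scheduled triggers occur before $k^\star$.

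*Proof.* i) Define

$$q_m=\frac{c-\eta-a^m(c+Ld-\eta a^{N_0})}{L}.$$

Then

$$q_0=\Gamma(N_0)-d,\qquad q_{m+1}=aq_m-c+\eta, \tag{11}$$

and $m^\star$ is the first index with $q_m\le0$. Condition (10) forces $c+Ld-\eta a^{N_0}\ge0$, so $q_m$ is nonincreasing.

Set $s_k=\Gamma(k)$ for $k<N_0$ and $s_{N_0+m}=(q_m)_+$. Then $0\le s_k\le\delta_k$. The second inequality in (5) follows from (2) for $k<N_0-1$, and from the value of $q_0$ for $k=N_0-1$. For $k=N_0+m$ it follows from

$$a(q_m)_+-c+\eta=\max\{q_{m+1},\ \eta-c\}\le(q_{m+1})_+ .$$

Thus $e_k\ge s_k\ge0$, and Theorem 1 applies.

ii) We have $\Gamma(l)\le c_{l-1}+s_l$ for $l\in[1,N_0]$, so $H(0)\ge N_0$. For $k\ge N_0$, the test in (8) holds whenever $\Gamma(l)\le c$.

iii) We have $a^{m_\theta}(1-\theta)(c+Ld)\ge c$, so $m^\star\le m_\theta$. The bound on $N_0$ gives

$$\Gamma(m_\theta)\le(c+Ld)a^{m_\theta-N_0}/L\le c .$$

By ii), the third scheduled trigger occurs no earlier than $N_0+m_\theta\ge k^\star$. ∎

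To compare with [1], we call its standing assumptions the *standard setting*:

- The set $\mathcal X$ is closed and $\mathcal U$ is compact.
- The map $f$ is twice differentiable, with $f(0,0)=0$ and a stabilizable linearization.
- The map $f(x,u)-x$ is $L$-Lipschitz in $x$ on $\mathcal X$.
- On $\mathcal X^r=\{\|x\|_P\le r\}\subseteq\mathcal X$, we have $Kx\in\mathcal U$ and $\|f(x,Kx)\|_P^2\le\|x\|_P^2-\|x\|^2_{\bar Q}$, where $\bar Q=Q+K^TRK$.

Let $r_f\in(0,r)$ be the radius of the terminal constraint of [1], and put

$$p=\sqrt{\lambda_{\max}(P)},\quad \kappa=\sqrt{1-\lambda_{\min}(\bar Q)/p^2},\quad c=\frac{(1-\kappa)r}{p},\quad d=\frac{r-r_f}{p},\quad \Phi=\eta a^{N_0-1}.$$

The OCP of [1] tightens $\mathcal X$ by $\mathcal X^e(l)=\{\|x\|_P\le l\eta pa^{l-1}\}$. Its theorems assume that this OCP is feasible at $x(0)\in\mathcal X$ and that $\mathcal X^r\subseteq\mathcal X\ominus\mathcal X^e(N_0)$. They also require the two feasibility triggers to admit an interval of length one [1, Remark 2], which means

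$$p\Phi\le r-r_f,\qquad \kappa(r_f+p\Phi)\le r_f . \tag{12}$$

**Corollary 1.** Under these hypotheses of [1], Theorem 2 applies with $\mathcal T=\mathcal X^r$, unless $\Phi=c=d$ and $N_0\ge2$.

*Proof.* Assumption 1 follows from the triangle inequality. Condition (12) forces $\kappa<1$. Since $\|f(x,Kx)\|_P\le\kappa\|x\|_P$ on $\mathcal X^r$, Assumption 3 holds. Since $\mathcal B(\Gamma(l))\subseteq\mathcal X^e(l)$, Assumption 4 holds with $\delta=\Gamma(N_0)$.

By (12), $\Phi\le d$ and $p\Phi\le(1-\kappa)(r_f+p\Phi)\le(1-\kappa)r$. Hence $\Phi\le c$, with equality only if $\Phi=d$. If $\Phi<c$, then $\eta<c$ and $\eta a^{N_0}=\Phi+L\Phi<c+Ld$. If $\Phi=c=d$ and $N_0=1$, then $\eta=c$ and $m^\star=0$. ∎

In the excluded case, $\eta<c$ and $m^\star=\infty$. Theorem 4 shows that no controller can then guarantee entry into $\mathcal X^r$.

**Remark 2.** Leaving state constraints aside, the threshold is essentially the sum of two classical budgets. The shifting argument of [2], retuned to horizon $N_0+1$ and $r_f=\kappa r$, preserves feasibility when $\eta a^{N_0}\le c$. A single open-loop plan reaches $\mathcal X^r$ when $\eta(a^{N_0}-1)\le Ld$. Theorem 2 uses both budgets at once and proves convergence on the whole range.

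### 4.3 Optimality

The next two theorems use the following lemma.

**Lemma 3.** Let the disturbance act only on one coordinate $\xi$ of the state, with value $w(k)\in[-\eta,\eta]$. Suppose that, while the constraints hold,

$$\xi(k+1)=a\xi(k)+v(k)+w(k),$$

where $v(k)$ is determined by $x(0)$ and the inputs up to time $k$. Suppose also that there are numbers $r_k$ such that, for $k\ge k_0$, the constraints imply

$$|\xi(k)|\le r_k+\delta_k,\qquad |v(k)|\le ar_k-r_{k+1}+c_k .$$

Then every safe triggered controller has the following properties.

i) $|\xi(j)|\le r_j+e_j$ for all $j\ge k_0$.

ii) Let $k$ be a trigger instant, and let $j>k$ satisfy $j\ge k_0$ and $\Gamma(j-k)>r_j+e_j$. Then one of the constant disturbances $w=\pm\eta$, applied from time $k$, causes a trigger in $[k+1,j-1]$.

*Proof.* i) Put $\sigma_l=|\xi(l)|-r_l$ and suppose $\sigma_j>e_j$. From time $j$ on, take $w=\pm\eta$ with the sign of $a\xi+v$. Then $\sigma_{l+1}\ge a\sigma_l-c_l+\eta$, so

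$$a^{j-m}\sigma_m\ge\sigma_j-\sum_{l=j}^{m-1}a^{j-l-1}(c_l-\eta)\qquad(m\ge j).$$

By (3), $\sigma_m>\delta_m$ for some $m$. This contradicts safety.

ii) Otherwise both runs use the same inputs through time $j-1$. Their values of $\xi(j)$ then differ by $2\Gamma(j-k)$, which contradicts i). ∎

**Theorem 3.** Let $L,\eta>0$ and bounded nonnegative sequences $c_k,\delta_k$ be given. There is an agent satisfying Assumptions 1 and 2 with these data, and with $x(0)\in\mathcal C_0$, for which the following holds.

i) If some $e_k<0$, no triggered controller is safe.

ii) Otherwise, for every safe triggered controller there is a disturbance sequence with $k^t\le\tau_t$ for all $t$.

*Proof.* Put $r_0=0$ and $r_k=c_{k-1}$ for $k\ge1$. Take the scalar agent $f(x,u)=ax+u$ with $x(0)=0$ and

$$\mathcal C_k=\mathcal B(r_k),\quad \mathcal X_k=\mathcal B(r_k+\delta_k),\quad \mathcal U_k=\mathcal B(ar_k),\quad \mu_k(y)=-ay .$$

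Both assumptions hold, and Lemma 3 applies with $k_0=0$.

i) If $e_k<0$, then (4) gives $\eta>r_{k+1}+e_{k+1}$. The choices $w(k)=\pm\eta$ produce successors that are $2\eta$ apart, contradicting Lemma 3 i).

ii) At a trigger $k$, put $j=k+H(k)+1$. Maximality in (8) gives $\Gamma(j-k)>r_j+e_j$. By Lemma 3 ii), the next trigger can be forced by time $k+H(k)$. Repeating this at every trigger and using monotonicity gives $k^t\le\tau_t$. ∎

Theorems 1 and 3 show that, without voluntary triggers, Algorithm 1 minimizes the worst-case number of triggers on every window $[0,k]$. The worst case is over disturbances and over agents with the given data. We next give lower bounds inside the standard setting.

**Theorem 4.** Fix $L,\eta>0$, $\kappa\in[0,1)$, $0<r_f<r$ and $N_0\ge1$. Put $c=(1-\kappa)r$ and $d=r-r_f$, and fix $\delta\ge(\Gamma(N_0)-d)_+$. Each statement below holds for some smooth time-invariant agent in the standard setting that has these constants, has $P=I$, and satisfies Assumption 4.

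i) If $\eta\le c$, one constant disturbance keeps $x(k)\notin\mathcal X^r$ for all $k<k^\star$, whatever admissible inputs are used. This includes the case $k^\star=\infty$.

ii) If $\eta>c$, one constant disturbance makes the state unbounded, whatever admissible inputs are used.

iii) If (10) holds, every triggered controller that is safe for the sets $\mathcal X_k$ of Section 4.2 can be forced to satisfy

$$k^{t+1}-k^t\le H(k^t)+\ell\quad\text{for all }t,\qquad \ell=\Big\lceil\log_a\frac1{1-\kappa}\Big\rceil .$$

The agents in i) and ii) have no state constraints.

*Proof.* We first construct the agent for i) and iii). Put $b=(a-\kappa)r=Lr+c$ and $W=\max\{b/L,\ r+\delta\}>r$. For a sufficiently large $Y>2W$, choose smooth functions on $\mathbb R$ as follows.

- The function $\psi$ is nondecreasing and 1-Lipschitz, with $|\psi|\le2W$ and $\psi(\xi)=\xi$ for $|\xi|\le W$.
- The function $\vartheta$ takes values in $[0,\pi/2]$, is supported in $(W,Y-W)$, equals $\pi/2$ on an interval $I$ of positive length, and satisfies $|\vartheta'|\le1/(5W)$.
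- The function $\beta$ takes values in $[0,1]$, equals $1$ to the left of $I$, and equals $0$ to the right of $I$.

Let $\alpha=\cos\vartheta$, so that $\alpha\beta'=0$. With $x=(\xi,y)$ and $\mathcal U=[-b,b]\times[-Y,Y]$, define

$$f(x,u)=(\xi+g,\ y+u_2),\qquad g=\alpha(y)\big(L\psi(\xi)+\beta(y)u_1\big)+2LW(1-\alpha(y)).$$

Then $|\partial_\xi g|\le L\cos\vartheta$ and $|\partial_yg|\le5LW|\alpha'|\le L\sin\vartheta$. Hence $f(x,u)-x$ is $L$-Lipschitz on $\mathbb R^2$.

On $\mathcal X^r$ we have $f(x,u)=(a\xi+u_1,\ y+u_2)$. The gain $K=\operatorname{diag}(\kappa-a,\ \kappa-1)$ is admissible there and gives $f(x,Kx)=\kappa x$. Choose $R>0$ small and $Q=(1-\kappa^2)I-K^TRK>0$. The agent is then in the standard setting with the prescribed $\kappa$.

From $x(0)=(r_fa^{-N_0},N_0Y)$, the constant input $(0,-Y)$ gives the plan

$$\bar x(l)=\big(r_fa^{l-N_0},\ (N_0-l)Y\big),$$

which ends at $(r_f,0)$.

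i) Take $\mathcal X=\mathbb R^2$ and $\omega=(\eta,0)$. For $k<N_0$ we have $y(k)\ge Y$, so $\beta(y(k))=0$ and $x(k)\notin\mathcal X^r$. Put $b_k=0$ for $k<N_0$ and $b_k=b$ otherwise. Since $L\psi\le2LW$,

$$\xi(k+1)\ge\xi(k)+L\psi(\xi(k))-b_k+\eta. \tag{13}$$

Let $z_0=\xi(0)$ and $z_{k+1}=az_k-b_k+\eta$. By (11), $z_{N_0+m}=r+q_m$. Thus $z_k>0$ for $k<k^\star$, and $z_k>r$ for $N_0\le k<k^\star$.

The right side of (13) is increasing in $\xi(k)$. It equals $z_{k+1}$ at $\xi(k)=z_k$ when $z_k\in[0,W]$. It is at least $W$ at $\xi(k)=W$, because $LW\ge b$. Induction gives $\xi(k)\ge\min\{z_k,W\}$ for $k<k^\star$, which proves i).

ii) Take the scalar agent $f(x,u)=x+u$ with $\mathcal U=[-c,c]$, $K=\kappa-1$, weights chosen as above, and $x(0)=r_f$. The zero input is a valid plan. Under $\omega=\eta$, we have $x(k+1)\ge x(k)+\eta-c$.

iii) Use the planar agent with

$$\mathcal X=[-r-\delta,\ r+\delta]\times\big([-W,W]\cup[Y-W,\infty)\big).$$

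Assumption 4 holds because $r_f+\Gamma(N_0)\le r+\delta\le W$. On $\mathcal X$ we have $\alpha=1$ and $\psi(\xi)=\xi$. Lemma 3 therefore applies with $v=\beta(y)u_1$, $r_k=r$ and $k_0=N_0$.

For $j\ge N_0$, the margins are constant and the clearances are nonincreasing, so $e_j$ is nonincreasing by (3). At a trigger $k$, put $j=k+H(k)+1$. Then $j>H(0)\ge N_0$, and

$$\Gamma(j+\ell-k)\ge a^\ell\,\Gamma(j-k)>\frac{c+e_j}{1-\kappa}\ge r+e_{j+\ell}.$$

Lemma 3 ii) forces a trigger by time $k+H(k)+\ell$. The argument can be repeated at every trigger. ∎

The preceding bounds are worst-case over a class of agents. Near the origin, a suitable norm makes the generator optimal up to constants for each individual agent.

**Theorem 5.** Let $f$ be twice differentiable near the origin, with $f(0,0)=0$ and a stabilizable linearization $(A,B)$. Suppose $A$ has spectral radius $\lambda\ge1$, and let $\nu$ be the largest size of a Jordan block with eigenvalue of modulus $\lambda$. Put

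$$\Theta(h)=h^{\nu-1}\sum_{l=0}^{h-1}\lambda^l .$$

There is $C\ge1$, depending only on $f$, with the following property. Let $h\ge1$ be an integer, let $0<\varrho\le1/(Ch^\nu)$, and impose the constraints $\|x(k)\|\le\varrho$ and $\|u(k)\|\le\varrho$.

i) If $\eta\Theta(h)\le\varrho/C$ and $\|x(0)\|\le\varrho/C$, then Algorithm 1, in a suitable norm and with a constant corridor, is safe with all scheduled intervals at least $h$.

ii) If $\eta\Theta(h)\ge C\varrho$, every safe triggered controller can be forced to have all intervals shorter than $h$.

*Proof.* The constants $C_0,C_1,C_2,M,\gamma$ below depend only on $f$. The Jordan form gives

$$C_0^{-1}(l+1)^{\nu-1}\lambda^l\le\|A^l\|\le C_0(l+1)^{\nu-1}\lambda^l .$$

Define the norm $|x|=\sup_{l\ge0}[\lambda(1+1/h)]^{-l}\|A^lx\|$. It satisfies $|Ax|\le\lambda(1+1/h)|x|$. Since $(1+1/h)^h\ge2$ and $l+1\le h(1+l/h)$, it also satisfies

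$$\|x\|\le|x|\le C_1h^{\nu-1}\|x\|,\qquad C_1=C_0\sup_{t\ge0}(1+t)^{\nu-1}2^{-t}.$$

For large $C$, we have $\|\partial_xf-A\|\le M\varrho$ on the constraint set. There,

$$f(x,u)-f(x',u)=(A+E)(x-x')$$

for some matrix $E$ with $\|E\|\le M\varrho$. In the new norm, $E$ has operator norm at most $\varepsilon/h$, where $\varepsilon=C_1M/C$. Take $C$ so large that $\varepsilon\le1$. Then Assumption 1 holds in the new norm with $a=\lambda(1+2/h)$, and $a^l\le8\lambda^l$ for $l\le h$.

i) Stabilizability gives $K$, $P>0$ and $\kappa<1$ with $\|f(x,Kx)\|_P\le\kappa\|x\|_P$ near the origin. An ellipsoid $\mathcal T$ of size proportional to $\varrho$ therefore respects the constraints, contains the Euclidean ball of radius $\gamma\varrho$, and satisfies Assumption 3 with $c=\gamma\varrho$. The same margin is valid in the new norm, whose balls are smaller.

In the new norm the disturbance is at most $C_1h^{\nu-1}\eta$. Hence $\Gamma(h)\le8C_1\eta\Theta(h)\le c$ for large $C$. The corridor $\mathcal C_k=\mathcal T$, $c_k=c$, $\delta_k=0$ then has $e_k=0$ and $H(k)\ge h$. Theorem 1 applies.

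ii) The sum of the row norms of a matrix is at least its operator norm. So there is a row index whose row norms, summed over $A^0,\dots,A^{h-1}$, total at least $n^{-1}\sum_{l<h}\|A^l\|$. Choose unit vectors $v_j$ aligned with that row of $A^{h-1-j}$. Then

$$\Big\|\sum_{j<h}A^{h-1-j}v_j\Big\|\ge\frac1n\sum_{l<h}\|A^l\|\ge\frac{\Theta(h)}{C_2},\qquad C_2=2^\nu nC_0 .$$

The last step keeps only the terms with $l+1\ge h/2$.

At a trigger $k$, consider the two disturbances $\omega(k+j)=\pm\eta v_j$. Suppose neither causes a trigger before $k+h$. The two runs then use the same inputs, and their difference satisfies

$$\Delta_{j+1}=(A+E_j)\Delta_j+2\eta v_j,\qquad \Delta_0=0 .$$

By telescoping, a product of $l<h$ factors $A+E_j$ differs from $A^l$ by at most $l(\varepsilon/h)a^{l-1}\le8\varepsilon\lambda^l$ in the new operator norm. For large $C$, it follows that

$$\|\Delta_h\|\ge2\eta\Theta(h)\big(C_2^{-1}-8\varepsilon C_1\big)\ge\eta\Theta(h)/C_2>2\varrho .$$

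This contradicts safety. The argument can be repeated at every trigger. ∎

**Remark 3.** For $\lambda=1$, which includes integrator chains, take $\varrho=1/(Ch^\nu)$. Theorem 5 then gives intervals of order $\eta^{-1/(2\nu)}$ as $\eta\to0$. The intervals of [1] never exceed $\log_a(1+Ld/\eta)$, and its terminal controller samples at every step.

## 5 Illustrative Example

The three examples below can be checked by hand.

**(i) The stated hypotheses of [1] do not ensure convergence of its algorithm.** Take $f(x,u)=x+u$ with $\mathcal X=\mathbb R$, $\mathcal U=[-5,5]$ and

$$L=\tfrac12,\quad P=1,\quad Q=\tfrac1{11},\quad R=\tfrac{10}{11},\quad Q_{ij}=0,\quad K=-1,$$

$$r=3,\quad r_f=1,\quad N_0=2,\quad \eta=1.31 .$$

Here $\kappa=0$ and $\Phi=1.965$, so (12) holds. At $x=3.41$, the unique optimal inputs are $(-1.31,-1.1)$, and the terminal state is $1$.

The quantity $\Upsilon$ of [1] is at least $\Phi^2>3.8$, while the first stage cost is below $2.7$. Its generator therefore returns an interval of one, the horizon stays at two, and its cost constraint is inactive. Under $\omega\equiv1.31$, the state remains at $3.41\notin\mathcal X^r$ forever. The proof in [1] uses a bound on $\Upsilon$ that fails here.

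For the same agent, Theorem 2 gives $x(k)\in\mathcal X^r$ for all $k\ge4$.

**(ii) Admissible disturbance and number of OCPs.** Let $P=I$, $L=0.5$, $r=1$ and $\kappa=0.9$, with no state constraints.

For $r_f=0.5$, condition (12) requires $\Phi\le1/18$. For $N_0\ge11$, condition (10) allows every $\Phi<7/30$, a limit $4.2$ times as large. At $\Phi=0.21$, two OCPs and $N_0+6$ steps suffice.

For $r_f=0.9$ and $\Phi=0.09$, condition (12) holds, but $\Gamma(2)a^{N_0-2}=0.15>d$. The generator of [1] then triggers at every step, and solves at least $N_0$ OCPs on the agent of Theorem 4 i). Algorithm 1 needs at most two for every $N_0\ge9$.

**(iii) The nonholonomic agents simulated in [1].** With $n(\varphi)=(\cos\varphi,\sin\varphi)$ and inputs scaled by the sampling period, their model is

$$z^+=z+u_1n(\varphi),\qquad \varphi^+=\varphi+u_2,\qquad |u_1|\le0.5,\quad|u_2|\le0.3 .$$

The state constraints are $\|z\|_\infty\le1$ and $|\varphi|\le\pi/2$. We have $a=1.5$ and $\eta=10^{-4}$. The linearization has $A=I$ and a zero second row in $B$, so these agents lie outside the standard setting. Theorem 1 still covers them.

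The four initial states in [1] are $(-0.5,0.9,\pi/6)$, $(0.2,-0.4,-\pi/3)$, $(0.4,-0.6,-\pi/4)$ and $(-0.8,0.4,\pi/5)$. Each agent can turn to the heading $\arctan(z_2/z_1)$ in six steps, drive to the origin in three, and turn back in four. After waiting one more step, it has a 14-step plan with clearance $0.1$. For $k<14$ we use the singletons along this plan, with $\delta_k=0.1$, $c_k=0$ for $k<13$, and $c_{13}=0.1$.

For even $k\ge14$, take $\mathcal C_k=\mathcal X_k=\mathcal B(0.1)$ and $c_k=\delta_k=0$. For odd $k>14$, take $c_k=\delta_k=0.1$ and

$$\mathcal C_k=\{(-v\,n(\varphi),\varphi):\ |v|\le0.34,\ |\varphi|\le0.3\}.$$

From this set, one step reaches the origin. From $(z,\varphi)\in\mathcal B(0.1)$, choose $\varphi'=\varphi\pm0.3$ with $|\varphi'|\le0.3$, and solve $z+u_1n(\varphi)+v\,n(\varphi')=0$. Cramer's rule gives $|u_1|,|v|\le0.1/\sin0.3<0.34$, so Assumption 2 holds.

Since $\Gamma(14)<0.06$, condition (5) is satisfied by $s_k=\Gamma(k)$ for $k<14$, followed by $0$ at even times and $0.06$ at odd times. Hence every scheduled interval is at least 14, all constraints hold, and $\|x(k)\|\le0.1$ at every even $k\ge14$.

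## 6 Conclusions

For Lipschitz agents coupled through their costs, we have determined the exact disturbance threshold and worst-case settling time implied by an initial plan and a terminal margin. An explicit generator attains both, and it minimizes the worst-case number of triggers for given corridor data. Near the origin, it is also optimal up to constants for each twice differentiable agent whose linearization is stabilizable but not Schur.

These results concern constraint satisfaction, convergence and triggering, and they give no optimality guarantee for the coordination cost. Such a guarantee, and sharp bounds under coupled dynamics or constraints, are left for future work.
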